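# The number of blocks in regularized monotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed Monotonic Regression (SMR) adds a quadratic penalty on first differences to the Monotonic Regression (MR) problem. The penalty breaks the blocks of equal values in the MR fit, and we ask how many blocks result. For arbitrary data and weights, we show that raising the penalty can split blocks but never merges them. We then consider $n$ equidistant, unit-weight observations of a non-constant, non-decreasing Lipschitz function, with independent $N(0,\sigma^2)$ errors and a common deterministic penalty $\mu$. For this model, we prove laws of large numbers for the number of blocks in three regimes. The number is of order $n^{1/3}$ when $\mu=O(n^{1/3})$. It is asymptotic to an explicit multiple of $n^{1/9}\mu^{2/3}$ when $n^{1/3}\ll\mu\ll n^{4/3}$. When $\mu$ is proportional to $n^{4/3}$, its ratio to $n$ has a limit strictly between zero and one. In the middle regime, it is asymptotic to $2.626\ldots$ times the expected sum of $(\mu d/\sigma)^{2/3}$ over the jumps $d$ of the MR fit.

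**Keywords:** Monotonic regression, regularization, active set, Brownian area, Airy function.

## 1 Introduction

The Monotonic Regression (MR) fits a non-decreasing vector to data $a\in R^n$ by least squares. Its solution is a staircase even when the true response is smooth. As a remedy, Burdakov and Sysoev [1, 13] studied the *smoothed monotonic regression* (SMR) problem

$$\min_{x\in R^n}\ \sum_{i=1}^n w_i(x_i-a_i)^2+\sum_{i=1}^{n-1}\mu_i(x_{i+1}-x_i)^2,\qquad \text{s.t.}\quad x_1\le\ldots\le x_n,\tag{1}$$

where $w_i>0$ and $\mu_i\ge0$. Its solution consists of

$$K=1+\#\{i:\ x_i<x_{i+1}\}$$

*blocks* of equal components. Thus $n-K$ constraints are active, and $K$ is the size of the last linear system solved by the SPAV algorithm of [1]. Figure 2 of [1] shows by simulation that $K$ grows with the penalty. Our aim is to find the law of this growth, and so to learn how much smoothing is needed to remove the steps.

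The probabilistic results concern the model

$$a_i=\chi(i/n)+\sigma\epsilon_i,\qquad w_i=1,\qquad \mu_i=\mu,\tag{2}$$

where $\chi$ is non-decreasing and Lipschitz on $[0,1]$, $\sigma>0$, the $\epsilon_i$ are independent standard normal variables, and $\mu=\mu(n)$ is deterministic.

The case $\mu=0$ is classical. For constant $\chi$, the mean of $K$ is a harmonic number, by a theorem of Sparre Andersen [12]. In general it is $O(n^{1/3})$, as shown by Meyer and Woodroofe [8]. Groeneboom [5] found the exact intensity and a central limit theorem for the vertices in the corresponding Brownian problem. For $\mu>0$, Tantiyaswasdikul and Woodroofe [14] characterized the solution by a recursion, which we use below. Pal and Woodroofe [9] approximated it by a kernel estimator and proved asymptotic normality for a range of penalties. We know of no earlier asymptotic result on $K$ for a positive penalty.

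Our main result, Theorem 10, gives the first-order behavior of $K$ in model (2). It has two transitions, at $\mu\asymp n^{1/3}$ and at $\mu\asymp n^{4/3}$. Strictly between them,

$$\frac{K}{n^{1/9}\mu^{2/3}}\ \to\ C_*\int_0^1\big(\chi'(t)/\sigma\big)^{8/9}dt\quad\text{in }L^1,\tag{3}$$

where $C_*$ is a universal constant. In particular, all but a vanishing fraction of the constraints stay active as long as $\mu=o(n^{4/3})$.

The exponents have a heuristic explanation. To produce a rise $d$ in the SMR fit, the cumulative residual must enclose a negative area $\mu d$. A random walk needs about $(\mu d)^{2/3}$ steps for this, and the MR fit has about $n^{1/3}$ jumps of size $n^{-1/3}$.

Section 2 contains the deterministic results, including the monotonic dependence of the blocks on the penalty. Section 3 gives a non-asymptotic bound on $EK$. The limit laws are proved in section 4, and section 5 lists some open questions.

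## 2 Blocks of the SMR solution

Put $d_i=x_{i+1}-x_i$ and $G_i=\sum_{j\le i}w_j(a_j-x_j)$, with $G_0=0$. Adding the first $i$ stationarity conditions for (1) shows that the Lagrange multiplier of constraint $i$ is $2(G_i+\mu_id_i)$. The Karush-Kuhn-Tucker conditions are therefore $G_n=0$ and

$$d_i\ge0,\qquad G_i+\mu_id_i\ge0,\qquad d_i(G_i+\mu_id_i)=0,\qquad 1\le i<n.\tag{4}$$

For two pairs $(a,x)$ and $(a',x')$, let $\theta=a'-a$ and $D=G'-G$. By the definitions,

$$d_i'-d_i=\theta_{i+1}-\theta_i+\frac{D_i-D_{i-1}}{w_i}+\frac{D_i-D_{i+1}}{w_{i+1}}.\tag{5}$$

This identity gives a maximum principle. A similar nesting of blocks, in the opposite direction, is known for nearly-isotonic regression [15].

**Theorem 1** *Let $x$ and $x'$ solve (1) with the same weights, with data $a$ and $a'$, and with penalties $\mu_i\le\mu_i'$. If $a'-a$ is non-decreasing, then $G'\le G$, and $d_i>0$ implies $d_i'>0$.*

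**Proof.** We have $D_0=D_n=0$. Suppose that $\max D>0$, and let $i$ be the smallest maximizer. By (5), $d_i'>d_i\ge0$. Then (4) gives $G_i'=-\mu_i'd_i'\le-\mu_id_i\le G_i$, a contradiction. Hence $D\le0$.

If $d_i>0=d_i'$, then $G_i\le0\le G_i'$. So $i$ maximizes $D$, and (5) gives the contradiction $d_i'\ge d_i$. ∎

In particular, for fixed data, both $K$ and $x_1=a_1-G_1/w_1$ are non-decreasing in the penalties.

Let $u_i$ be the last component of the SMR solution for $a_1,\ldots,a_i$, and let $v_i$ be the first component of the solution for $a_{i+1},\ldots,a_n$. Put $\Delta_i=v_i-u_i$. The next result splits the problem into two one-sided problems, in the spirit of Chernoff [2].

**Lemma 2** *We have $d_i>0$ if and only if $\Delta_i>0$. If $\mu_i=0$, then $d_i=\Delta_i^+$.*

**Proof.** Let $x'$ be the concatenation of the two partial solutions. Then $G_i'=G_n'=0$, $d_i'=\Delta_i$, and $x'$ satisfies (4) at every index other than $i$. By the preceding proof, a positive maximum of $D$ or of $-D$ must be attained at $i$.

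If $d_i>0$, then $D_i=-G_i\ge0$. So $i$ maximizes $D$, and (5) gives $\Delta_i\ge d_i$. If $d_i=0$, then $D_i\le0$. So $i$ minimizes $D$, and $\Delta_i\le0$. Finally, if $\mu_i=0$ and $\Delta_i>0$, then $x'$ satisfies all of (4), so $x=x'$. ∎

From now on, $w_i=1$ and $\mu_i=\mu$. Suppose that $\mu>0$. Then (4) reads $d_i=G_i^-/\mu$, where $y^-=\max(-y,0)$. For data $b_1,\ldots,b_N$, consider the recursion of [14],

$$G_j=G_{j-1}+b_j-z_j,\qquad z_{j+1}=z_j+G_j^-/\mu,\tag{6}$$

started from $(G_0,z_1)=(H,z)$. We say that it *survives* if $G_N>0$.

By induction, $G_j$ is concave in $(b,H,z)$, non-decreasing in $H$, and decreasing in $z$ with slope at most $-j$. Let $v$ be the first component of the SMR solution for $b$. Since $(0,v)$ leads to $G_N=0$, we have $v>z$ if and only if (6) survives from $(0,z)$.

We write $b_j=m_j+\epsilon_j$ and $W_j=\epsilon_1+\ldots+\epsilon_j$.

**Lemma 3** *(a) Let $\ell\le N$ be a positive integer with $0<\mu\le\ell(\ell-1)$. There is a probability vector $\pi$, depending only on $\ell$ and $N$, with $\sum j\pi_j\le\ell$ and $\frac1{2\ell}\le\sum\pi_j^2\le\frac1\ell$, such that survival from $(H,z)$ implies $\sum\pi_jb_j>z-H/\ell$.*

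*(b) Suppose that $0\le m_{j+1}-m_j\le s$ and $|W_j|\le\Lambda+\xi j$ for all $j$, where $\mu,\xi,\Lambda>0$ and $\Lambda\ge\mu s$. Let $3\Lambda/\xi<N'\le N$, and let $v'$ be the first component of the solution for $b_1,\ldots,b_{N'}$. Then $|v-v'|\le3\xi$.*

**Proof.** (a) Take $\pi_j=\ell^{-1}(1-1/\ell)^{\min(j-1,N-\ell)}$. This is the geometric distribution of mean $\ell$, with its mass beyond $N-\ell$ spread evenly over the last $\ell$ indices. The moment bounds follow by summation. With $\Pi_j=\sum_{k>j}\pi_k$, summation by parts gives

$$\sum_j\pi_jb_j=z-H/\ell+\pi_NG_N+\sum_{j<N}\big[(\pi_j-\pi_{j+1})G_j+\Pi_jG_j^-/\mu\big].$$

Each difference $\pi_j-\pi_{j+1}$ equals $0$ or $\Pi_j/(\ell(\ell-1))$, so each bracket is non-negative.

(b) Put $Y_j=G_j-W_j$, with increments $y_j=m_j-z_j$. Starting from $(0,v'-3\xi)$, we get $G_{N'}\ge3\xi N'$, and hence $Y_{N'}-\xi N'>2\Lambda$. At the first $j$ with $Y_j-\xi j>2\Lambda$, we also have $y_j>\xi$. These two inequalities persist, because the first gives $G_j>0$ and so $y_{j+1}\ge y_j$. Thus $G_N>0$.

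Starting from $(0,v'+3\xi)$, we similarly find $j$ with $Y_j+\xi j<-2\Lambda$ and $y_j<-\xi$. Then $G_j<-\Lambda$, so $z_{j+1}-z_j\ge s$ and $y_{j+1}\le y_j$. These inequalities persist too, and $G_N<0$. ∎

For standard normal errors, the condition on $W$ in (b) fails with probability at most $2e^{-2\Lambda\xi}$, by the exponential martingale inequality.

## 3 Expected number of blocks

We turn to model (2). Rescaling the data does not change $K$, so we take $\sigma=1$ in all lemmas and proofs. Let $L>0$ be a Lipschitz constant of $\chi/\sigma$.

The proofs assume $\mu>0$. The statements for $\mu=0$ follow by letting $\mu\downarrow0$ for each $n$. Indeed, the solution is continuous in $\mu$, and at $\mu=0$ the variables $u_i$, $v_i$ and $\Delta_i$ have no atoms, because $u_i$ and $v_i$ are averages of disjoint groups of observations.

In this section, $C$ denotes absolute constants. For a sequence $S$, let $A_k(S)=\sum_{j=1}^kS_j^-$ be its *negative area*.

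**Lemma 4** *Let $\ell\ge1$ be an integer, $\delta=\ell^{-1/2}$, $h\ge1$, $0\le H\le1/\delta$, and $S_j=H+W_j+2\delta j$. Then*

$$E\big[e^{-A_\ell(S)/h^3}(1+e^{\delta S_\ell})\big]\le C\delta(H+h).$$

**Proof.** The left side is bounded, so we may assume $h\delta\le1$. Put $X=H+W$ and $f(y)=\sinh(3\delta y^+)$. The law of $S$ has density $e^{2\delta W_\ell-2}\le e^{2\delta X_\ell}$ with respect to that of $X$. Hence the left side is at most $2E[e^{-A_\ell(X)/h^3}(1+2f(X_\ell))]$.

Non-decreasing functions of independent variables are non-negatively correlated [7]. This applies to $e^{-A_\ell(X)/h^3}$ and $f(X_\ell)$. Moreover, $Ef(X_\ell)\ge3/\sqrt{2\pi}>1$. It is therefore enough to bound $Q_\ell(H)$, where

$$Q_k(y)=e^{-9\delta^2k/2}\,E\big[e^{-A_k(y+W)/h^3}f(y+W_k)\big].$$

This function is non-decreasing in $y$. Let $Q^*=\max_{k\le\ell}Q_k(0)$.

For $y>0$, let $\zeta$ be the first $j$ with $y+W_j\le0$. The undershoot at $\zeta$ is stochastically smaller than $|\epsilon_1|$, because the normal hazard rate increases. Stopping the martingale $e^{-9\delta^2j/2}\sinh(3\delta(y+W_j))$ at $\min(\zeta,k)$ shows that the event $\zeta>k$ contributes at most $f(y)+C\delta$ to $Q_k(y)$. By the Markov property, its complement contributes at most $Q^*$. Thus, for all real $y$ and $k\le\ell$,

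$$Q_k(y)\le f(y)+C\delta+Q^*.\tag{7}$$

Let $T=\lceil h^2\rceil\le\ell$. For $k\le T$, we have $Q_k(0)\le Ef(W_k)\le C\delta h$. Further, $A_T(W)\ge(\sum_{j\le T}W_j)^-$, and this sum has variance at least $h^6/3$. So $Ee^{-A_T(W)/h^3}\le\vartheta$ for an absolute constant $\vartheta<1$. For $k>T$, the Markov property at $T$ and (7) give $Q_k(0)\le C\delta h+\vartheta Q^*$. Hence $Q^*\le C\delta h$, and (7) yields the claim. ∎

Let $\Psi(H,z)$ be the probability that (6) survives from $(H,z)$. Define

$$\eta(\ell)=\ell^{-1/2}+\mu^{1/3}\ell^{-2/3},\qquad \omega(x)=\begin{cases}e^{-x},&x\ge0,\\(1-x)^2,&x<0.\end{cases}$$

**Lemma 5** *Let $\delta=\ell^{-1/2}$, $N\ge2\ell$, $0<\mu\le\ell(\ell-1)$, and $m_j\le j\delta^3$ for all $j$. Then, for $0\le H\le1/\delta$ and all real $x$,*

$$\Psi(H,\delta x)\le C(\delta H+\eta(\ell))\,\omega(x).$$

**Proof.** Suppose first that $x\ge-1$. Put $h=\eta(\ell)/\delta$, so that $h\ge1$ and $h^3\ge\mu\delta$. For $j\le\ell$, we have $m_j\le\delta$ and $z_j\ge-\delta$. Hence $G_j\le S_j$, with $S$ as in Lemma 4, and $z_{\ell+1}\ge\delta(x+A_\ell(S)/h^3)$.

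By Lemma 3(a), applied to $b_{\ell+1},\ldots,b_N$, survival implies

$$x+A_\ell(S)/h^3<Z+\delta S_\ell.\tag{8}$$

Here $Z=\delta^{-1}\sum\pi_kb_{\ell+k}$ is normal, with mean at most 2 and variance at most 1, and is independent of $S_1,\ldots,S_\ell$. Thus $\Psi(H,\delta x)\le Ce^{-x}Ee^{-A_\ell(S)/h^3+\delta S_\ell}$, and Lemma 4 applies.

For $x<-1$, put $\ell'=\lfloor\ell/x^2\rfloor$. If $\mu>\ell'(\ell'-1)$, then $x^2\eta(\ell)\ge1/2$ and the claim is trivial. Otherwise $\delta'=\ell'^{-1/2}$ lies between $\delta|x|$ and $2\delta|x|$. The first case, at scale $\ell'$, gives $\Psi(H,\delta x)\le C(\delta'H+\eta(\ell'))$, a bound which is trivial when $\delta'H>1$. This is at most $Cx^2(\delta H+\eta(\ell))$. ∎

Given $i$, choose $t\in[i/n,(i+1)/n)$ and put

$$U=\chi(t)-u_i,\qquad V=v_i-\chi(t).$$

These variables are independent, and $U+V=\Delta_i$. They are the first components of the SMR solutions for $b_j=\chi(t)-a_{i+1-j}$ and $b_j=a_{i+j}-\chi(t)$, respectively. In both cases, $0\le m_j\le jL/n$ and $0\le m_{j+1}-m_j\le L/n$.

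**Lemma 6** *Let $1\le\ell\le(n/L)^{2/3}$, $2\ell\le\min(i,n-i)$ and $\delta=\ell^{-1/2}$. Then $P(\Delta_i>-\delta)\le C\eta(\ell)^2$. If also $\ell\ge2$ and $\mu\le\ell(\ell-1)$, then for all integers $R\ge-1$,*

$$P\big(\Delta_i>-\delta,\ \max(U,V)>R\delta\big)\le C\eta(\ell)^2e^{-R/2}.\tag{9}$$

**Proof.** If $U+V>-\delta$ and $U\in(k\delta,(k+1)\delta]$, then $V>-(k+2)\delta$. By Lemma 5 and independence, this has probability at most $C\eta(\ell)^2(k+3)^2e^{-k}$ for $k\ge-1$. Summing over $k\ge R$ and exchanging $U$ and $V$ gives (9).

The case $R=-1$ is the first claim. When the additional conditions fail, $\eta(\ell)\ge1/2$ and that claim is trivial. ∎

**Theorem 7** *In model (2), for all $n$ and $\mu\ge0$,*

$$EK\le C\big(1+\log n+\sqrt\mu+L^{2/3}n^{1/3}+L^{8/9}n^{1/9}\mu^{2/3}\big).$$

**Proof.** Put $i_*=\min(i,n-i)$. Lemmas 2 and 6, with the largest admissible $\ell$, give

$$P(d_i>0)\le C\big[(L/n)^{2/3}+\mu^{2/3}(L/n)^{8/9}\big]+C\min\big(1,\ i_*^{-1}+\mu^{2/3}i_*^{-4/3}\big).\tag{10}$$

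This is trivial if no $\ell$ is admissible. The last terms add up to at most $C(1+\log n+\sqrt\mu)$. ∎

## 4 Growth of the number of blocks

We first introduce the limiting objects. Let $B$ be a standard Brownian motion, and let

$$g(x)=\lim_{y\downarrow0}\ y^{-1}P\big(y+B(u)+u^2/2-xu>0\ \text{ for all }u\ge0\big).$$

Groeneboom [4] showed that this limit exists and is positive and continuous. By [6, Theorems 2.1 and 3.1] and Brownian scaling,

$$g(x)=\frac{e^{-x^3/6}}{2^{1/3}\pi}\int_{-\infty}^\infty\frac{e^{\mathrm ixs}}{\operatorname{Ai}(2^{1/3}\mathrm is)}\,ds,$$

where the integral converges absolutely. The function $g$ is non-increasing. Let $\nu$ be the atomless measure with $\nu((x,\infty))=g(x)$, and put $\Phi(y)=(\nu\otimes\nu)\{x+x'>y\}$.

The measures $M_T(d\alpha)=E[W_T^+;\ A_T(W)\in d\alpha]$ increase with $T$. This is because $W^+$ is a submartingale and $A_{T+1}(W)=A_T(W)$ when $W_{T+1}>0$. Let $M$ be their limit. By optional stopping, $M(\{0\})$ is the mean ladder height of $W$, which equals $1/\sqrt2$ [3, Section XVIII.5]. We also define

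$$M_\infty(d\alpha)=\frac{c_0\,\alpha^{-2/3}}{\Gamma(1/3)}\,d\alpha\quad(\alpha>0),\qquad c_0=\frac{\operatorname{Ai}(0)}{2^{1/3}|\operatorname{Ai}'(0)|}=\frac{\Gamma(1/3)}{6^{1/3}\Gamma(2/3)}.$$

Throughout this section, $\ell=\lfloor(n/L)^{2/3}\rfloor$, $\delta=\ell^{-1/2}$ and $\eta=\eta(\ell)$. For the next two lemmas, fix $t\in(0,1)$ at which $\beta=\chi'(t)$ exists and is positive. Put $i=\lfloor tn\rfloor$ and $\gamma=(\beta/n)^{1/3}$, so that $\gamma/\delta\to c_1=(\beta/L)^{1/3}$. Constants may now depend on $\chi$, $t$ and the sequence $\mu(n)$. Both lemmas hold for $U$ as well, with the same proofs.

**Lemma 8** *Let $x$ be real.*

*(a) If $\mu\gamma\to\tau\in[0,\infty)$, then $P(V>\gamma x)/\gamma\to\int g(x+\alpha/\tau)\,M(d\alpha)$. For $\tau=0$, the integral is read as $g(x)/\sqrt2$.*

*(b) If $\mu\gamma\to\infty$ and $\mu\gamma^4\to0$, then $P(V>\gamma x)/(\mu\gamma^4)^{1/3}\to\int g(x+\alpha)\,M_\infty(d\alpha)$.*

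**Proof.** We leave $\tau=0$ to the end. Put $h=(\mu\gamma)^{1/3}$. Then $h$ is bounded away from zero, $h\gamma\to0$, and $\eta\asymp h\gamma$.

Let $\Psi_j(H,z)$ be the survival probability given $(G_j,z_{j+1})=(H,z)$. Subtracting $j\delta^3$ from the remaining data and applying Lemma 5, we get

$$\Psi_j(H,z)\le C(\delta H^++\eta)\,e^{-z/\delta+j\delta^2},\qquad j\le N-2\ell,\quad H\le1/\delta.\tag{11}$$

*Step 1: survival after an initial phase.* Let $T=O(h^2)$, $H_n/h\to y$ and $x_n\to x$. We claim that every limit point of $\Psi_T(H_n,\gamma x_n)/(h\gamma)$ lies in

$$\big[\,y^+g(x),\ y^+g(x)+Ce^{-c_1x}\,\big],\tag{12}$$

where $C$ does not depend on $T$, $y$ or $x$. For $y\le0$, this follows from (11).

Let $y>0$. Choose $B$ with $B(k\gamma^2)=\gamma(W_{T+k}-W_T)$, and put

$$X(u)=\gamma H_n+B(u)+f_n(u),\qquad f_n(0)=0,\qquad f_n'(u)=m_{T+\lceil u/\gamma^2\rceil}/\gamma-x_n.$$

Beyond the end of the data, set $f_n'(u)=u-x_n$. Let $\zeta$ be the first zero of $X$. Within the range of the data, $X(k\gamma^2)=\gamma G_{T+k}$ for all $k\le\lceil\zeta/\gamma^2\rceil$. In particular, $\zeta=\infty$ implies survival.

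Differentiability at $t$ gives $f_n'(u)\to u-x$ locally uniformly. Since $\chi$ is monotone and $\beta>0$, we have $|\chi(s)-\chi(t)|\ge c|s-t|$ on $[0,1]$ for some $c>0$. Hence $f_n'(u)\ge c'u-C'$ with $c'>0$, where primed constants may depend on $x$. It follows that

$$P(\zeta>1)\le C'\gamma H_n,\qquad P(r<\zeta<\infty)\le C'\gamma H_ne^{-r^2}\quad(r\ge1).\tag{13}$$

The first bound holds because the drift is bounded on $[0,1]$. The second event requires both $\zeta>1$ and the independent event that $B(u)-B(1)\le f_n(1)-f_n(u)$ for some $u>r$. By the quadratic growth of $f_n$, the latter has probability at most $C'e^{-r^2}$. The same bounds hold for an exactly parabolic drift.

For fixed $r,\xi>0$ and large $n$, the function $f_n$ lies on $[0,r]$ between the parabolas $u^2/2-(x\pm\xi)u$. Letting $r\to\infty$ and then $\xi\to0$, and using (13) and the continuity of $g$, we obtain

$$P(\zeta=\infty)/(\gamma H_n)\to g(x).\tag{14}$$

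On the event $\zeta<\infty$, put $k=\lceil\zeta/\gamma^2\rceil$. By (13), the case $T+k>N-2\ell$ has probability $o(\gamma)$. In the other case, given $\zeta$, the variable $G_{T+k}$ is normal with variance at most 1 and mean at most $L+1$. So it exceeds $1/\delta$ with probability $o(\gamma)$. Since $z_{T+k+1}\ge\gamma x_n$, the strong Markov property and (11) give

$$P(\text{survival},\ \zeta<\infty)\le C\eta\,e^{-\gamma x_n/\delta}\,E[e^{C\zeta};\ \zeta<\infty]+o(\gamma).$$

By (13), the expectation is at most $e^C+o(1)$. This proves (12).

*Step 2: the initial phase.* Fix an integer $R\ge1$. Take $T=R$ in case (a) and $T=\lceil Rh^2\rceil$ in case (b). Start (6) from $(0,\gamma x)$.

Suppose that $\max_{j\le T}|W_j|\le Dh$ for a fixed $D$. As long as $|G_j|\le(D+1)h$, we have $|z_j|\le\gamma(|x|+(D+1)T/h^2)=O(\gamma)$. Also $m_j=o(\gamma)$ for $j\le T$. By induction, $|G_j-W_j|=O(T\gamma)=o(h)$ for all $j\le T$. Since $\max_{j\le T}|W_j|/h$ is tight and $z_{T+1}/\gamma=x+A_T(G)/h^3$, we conclude that $(G_T/h,\ z_{T+1}/\gamma)$ converges in law to $(Y_R,\ x+\alpha_R)$. Here

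$$(Y_R,\alpha_R)=\big(W_R/\tau^{1/3},\ A_R(W)/\tau\big)\ \text{ in (a)},\qquad (Y_R,\alpha_R)=\Big(B(R),\int_0^RB^-du\Big)\ \text{ in (b)},$$

the latter by Donsker's theorem.

We always have $G_T\le W_T+o(h)$ and $z_{T+1}\ge\gamma x$. Hence $\Psi_T(G_T,z_{T+1})/(h\gamma)\le C'(1+|W_T|/h)$, by (11) if $\delta G_T\le1$ and trivially otherwise. These variables are therefore uniformly integrable. By Skorokhod's representation and (12), every limit point of $P(V>\gamma x)/(h\gamma)$ is within $CEe^{-c_1(x+\alpha_R)}$ of

$$E[Y_R^+g(x+\alpha_R)].\tag{15}$$

The error tends to zero as $R\to\infty$, because $\alpha_R\to\infty$ almost surely.

*Step 3: the limit of (15).* In case (a), we use $M_R\uparrow M$. In case (b), fix $\lambda>0$ and define

$$\psi(y)=\frac{\operatorname{Ai}(-(2\lambda)^{1/3}y)}{(2\lambda)^{1/3}|\operatorname{Ai}'(0)|}\quad(y\le0),\qquad \psi(y)=\psi(0)+y\quad(y>0).$$

This is the usual Feynman-Kac device for Brownian areas, cf. [10]. The derivative $\psi'$ is continuous and bounded, and $\psi''=2\lambda y^-\psi$. So $e^{-\lambda\alpha_R}\psi(B(R))$ is a martingale. Since $\psi(y)-y^+$ is bounded,

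$$E[B(R)^+e^{-\lambda\alpha_R}]\to\psi(0)=c_0\lambda^{-1/3}=\int e^{-\lambda\alpha}M_\infty(d\alpha).$$

The function $e^\alpha g(x+\alpha)$ is bounded and continuous for $\alpha\ge0$. The continuity theorem for Laplace transforms now gives (b).

Finally, let $\tau=0$. The upper bound follows from the monotonicity of $V$ in $\mu$, by letting $\tau\downarrow0$ in (a), whose limit is finite by Lemma 5. For the lower bound, fix $T$. On the event $W_1,\ldots,W_T>0$, we have $z_{T+1}=\gamma x$ for large $n$, and $G_T\to W_T$. Relation (14) does not involve $\mu$, so Fatou's lemma gives $\liminf P(V>\gamma x)/\gamma\ge M_T(\{0\})g(x)$. Let $T\to\infty$. ∎

At the second transition, the penalty acts on the same scale as the trend.

**Lemma 9** *If $\mu\gamma^4\to\kappa\in(0,\infty)$, then $V/\gamma$ converges in law to a variable $V_\kappa$ whose law depends only on $\kappa$. This law has no atoms, $0<P(V_\kappa>0)<1$, and $P(V_\kappa>0)\to1$ as $\kappa\to\infty$.*

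**Proof.** Realize the errors by $\gamma W_j=B(j\gamma^2)$, with the same $B$ for all $n$. In the variables $(\gamma G_j,z_j/\gamma)$, recursion (6) from $(0,\gamma x)$ is an Euler scheme with step $\gamma^2$ for the Lipschitz system

$$X(u)=B(u)+u^2/2-\int_0^uz(s)\,ds,\qquad z(u)=x+\kappa^{-1}\int_0^uX(s)^-ds.$$

By Gronwall's inequality, it converges locally uniformly. The value $X(r)$ is continuous in $x$ and decreases with slope at most $-r$. Let $V_{\kappa,r}$ be its root. With $N'=\lfloor r/\gamma^2\rfloor$ and $v'$ as in Lemma 3(b), we get $v'/\gamma\to V_{\kappa,r}$ almost surely.

Fix $\xi_0>0$, and apply Lemma 3(b) with $\xi=\xi_0\gamma$ and $\Lambda=\xi_0r/(4\gamma)$. For $\xi_0r>4\kappa L/\beta$ and large $n$, it gives

$$P(|V-v'|>3\xi_0\gamma)\le2e^{-\xi_0^2r/2}.$$

Hence $V_{\kappa,r}$ is Cauchy in probability as $r\to\infty$, and $V/\gamma$ converges to its limit $V_\kappa$.

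Suppose that $\int_0^\infty(B(u)+u^2/2-(x+2)u)^-du<\kappa$. Then the solution started at $x+1$ keeps $z<x+2$, so $X(u)\to\infty$ and $V_\kappa>x$. This event has positive probability, which tends to 1 as $\kappa\to\infty$.

On the other hand, Lemma 3(a) at scale $\lceil\sqrt\mu\rceil+1$ bounds $V/\gamma$ above by a normal variable with bounded mean and with variance bounded away from zero. So $P(V_\kappa\le-1)>0$.

The set $\{(b,z):G_N>0\}$ is convex, and marginals of log-concave functions are log-concave [11]. Hence $P(V>\gamma x)$ is log-concave in $x$. The limit $P(V_\kappa>x)$ is positive everywhere, so its logarithm is a finite concave function and is continuous. ∎

We can now define the quantities in the main result:

$$\varphi(\tau)=\iint\Phi\Big(\frac{\alpha+\alpha'}{\tau}\Big)M(d\alpha)M(d\alpha')\quad(\tau>0),\qquad\varphi(0)=\frac{\Phi(0)}2,$$

$$J=\iint\big((x+x')^+\big)^{2/3}\nu(dx)\nu(dx'),\qquad C_*=\frac{c_0^2J}{\Gamma(5/3)},$$

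$$p(\kappa)=P(V_\kappa+V_\kappa'>0)\quad(\kappa>0),\qquad p(0)=0,$$

where $V_\kappa'$ is an independent copy of $V_\kappa$. The numbers $\varphi(\tau)$ and $C_*$ are positive because $g>0$, and the next proof shows that they are finite. By Lemma 9, $0<p(\kappa)<1$ for $\kappa>0$, and $p(\kappa)\to1$ as $\kappa\to\infty$.

**Theorem 10** *In model (2), let $\beta(t)=\chi'(t)/\sigma$. The following limits hold in $L^1$ as $n\to\infty$.*

*(i) If $\mu/n^{1/3}\to\tau\in[0,\infty)$, then*
$$K/n^{1/3}\to\int_0^1\beta^{2/3}\varphi(\tau\beta^{1/3})\,dt.$$

*(ii) If $\mu/n^{1/3}\to\infty$ and $\mu/n^{4/3}\to0$, then*
$$K/(n^{1/9}\mu^{2/3})\to\int_0^1C_*\beta^{8/9}\,dt.$$

*(iii) If $\mu/n^{4/3}\to\kappa\in(0,\infty)$, then*
$$K/n\to\int_0^1p(\kappa\beta^{4/3})\,dt.$$

*Moreover, if $\chi'>0$ almost everywhere, then $K/n\to1$ if and only if $\mu/n^{4/3}\to\infty$.*

**Proof.** In each of the three cases, write the normalizing factor as $n\rho_n$ and the integrand as $q(\beta)$. Then $\rho_n\asymp\eta^2$. Put $N'=\lfloor n^{0.9}\rfloor$ and $I=\{N',\ldots,n-N'\}$. By (10), the indices outside $I$ contribute $O(N'\eta^2+\log n+\sqrt\mu)=o(n\rho_n)$ to $EK$.

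*Step 1: the mean.* Let $0\le\xi_n=o(\delta)$. We show that, at every $t\in(0,1)$ where $\chi$ is differentiable,

$$P(\Delta_{\lfloor tn\rfloor}>-\xi_n)/\rho_n\to q(\beta(t)).\tag{16}$$

Suppose that $\beta(t)>0$. In case (iii), (16) follows from Lemma 9 and the independence of $U$ and $V$.

In the other cases, Lemma 8 says that the normalized laws of $U/\gamma$ and $V/\gamma$ converge on half-lines to an atomless measure. In (i), it is the image of $\nu\otimes M$ under $(x,\alpha)\mapsto x-\alpha/(\tau\beta^{1/3})$, or $\nu/\sqrt2$ if $\tau=0$. In (ii), it is the image of $\nu\otimes M_\infty$ under $(x,\alpha)\mapsto x-\alpha$.

The products of these laws converge on the part of the half-plane $\{x+x'>0\}$ inside any square, and shifting its boundary by $\xi_n/\gamma\to0$ does not affect the limit. By (9), the part outside a large square is uniformly small. So the limiting mass of the half-plane is finite, and the probability in (16) is asymptotic to $\gamma^2\varphi(\tau\beta^{1/3})$ in (i). In (ii), it is asymptotic to $C_*(\mu\gamma^4)^{2/3}$, because

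$$(M_\infty*M_\infty)([0,y])=c_0^2\,y^{2/3}/\Gamma(5/3).$$

This is (16).

Suppose next that $\beta(t)=0$. For any real $\xi$, the event $\Delta_i>-\xi$ is the event $\Delta_i>0$ after $\xi$ is added to $a_{i+1},\ldots,a_n$. By Theorem 1 and Lemma 2, replacing $\chi(s)$ by $\chi(s)+\varepsilon s$ therefore does not decrease $\Delta_i$. So the upper limit in (16) is at most $q(\varepsilon)$ for every $\varepsilon>0$. This tends to zero with $\varepsilon$. For (i), note that $\varphi$ is non-decreasing. For (iii), Lemma 6 with $\chi(s)=s$ gives $p(\kappa)\le C\kappa^{2/3}$.

By (16), Lemma 6 and dominated convergence,

$$\frac1{n\rho_n}\sum_{i\in I}P(\Delta_i>-\xi_n)\to\int_0^1q(\beta)\,dt.\tag{17}$$

*Step 2: localization.* Let $\Delta_i'$ be computed like $\Delta_i$, but from only $N'$ observations on each side. Apply Lemma 3(b) with $\xi=n^{-0.4}$ and $\Lambda=n^{0.45}$, which is allowed because $\mu L/n=O(n^{1/3})$. Outside an event of probability $O(n^{-10})$, we have $|\Delta_i-\Delta_i'|\le6\xi$ for all $i\in I$. Put

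$$\mathcal E_i=\{\Delta_i'>-6\xi\},\qquad\tilde K=\sum_{i\in I}1_{\mathcal E_i}.$$

Outside the same event, $\{\Delta_i>0\}\subseteq\mathcal E_i\subseteq\{\Delta_i>-12\xi\}$. By (17), $E|K-\tilde K|=o(n\rho_n)$, and $E\tilde K/(n\rho_n)$ has the required limit.

The events $\mathcal E_i$ and $\mathcal E_j$ are independent when $|i-j|\ge2N'$. Hence

$$\operatorname{Var}\tilde K\le\sum_{|i-j|<2N'}P(\mathcal E_i\cap\mathcal E_j).\tag{18}$$

*Step 3: the variance.* We write $\tilde O$ for bounds up to powers of $\log n$. It suffices to show that the sum in (18) is $\tilde O(nN'\eta^4)$, since this is $o(n^2\rho_n^2)$.

Put $\ell'=\lfloor\ell/\log^4n\rfloor$ and $\delta'=\ell'^{-1/2}$. If $\mu>\ell'(\ell'-1)$, then $1=\tilde O(\eta^4)$ and the bound is trivial. Otherwise, the following statements hold for all $i\in I$ outside an event of probability $O(n^{-10})$. By Lemma 3(a), $U,V\le\delta\log n$. So $\mathcal E_i$ implies $U,V>-\delta'$. By (8) at scale $\ell'$, with $x=-1$ and $H=0$, it then implies

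$$A_{\ell'}(S)\le\tilde h^3,\qquad S_j=W_j+2\delta'j,\qquad\tilde h=(\log n)^{1/3}\eta(\ell')/\delta'=\tilde O(\eta\sqrt\ell),$$

for each of the two error walks $W$ leaving $i$ to the left and to the right.

For $1\le k\le\ell'$, the event $A_k(S)\le\tilde h^3$ involves only $k$ errors. It has probability at most $C\tilde h/\sqrt k$, by Lemma 4 at scale $k$ and the inequality $\delta'\le k^{-1/2}$.

Given $i\le j$, use these events with length $\ell'$ to the left of $i$ and to the right of $j$. Between $i$ and $j$, use the two events of length $k=\min(\ell',\lfloor(j-i)/2\rfloor)$, omitting them if $k=0$. All these events involve disjoint errors, so

$$P(\mathcal E_i\cap\mathcal E_j)\le\frac{C\tilde h^4}{\ell'(1+k)}+O(n^{-10})=\tilde O\Big(\frac{\eta^4\ell}{1+k}\Big).$$

For fixed $i$, the sum over $j$ in (18) is $\tilde O(\eta^4(\ell+N'))=\tilde O(\eta^4N')$. This proves (i)–(iii).

For the last statement, recall that $K$ is non-decreasing in $\mu$. If $\mu\le\kappa n^{4/3}$ along a subsequence, then (iii) keeps $EK/n$ away from 1 along it. If $\mu/n^{4/3}\to\infty$, then $\liminf EK/n\ge\int_0^1p(\kappa\beta^{4/3})\,dt$ for every $\kappa$. This integral tends to 1 as $\kappa\to\infty$. ∎

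The integral $J$ cancels when the count in (ii) is compared with the jumps of the unsmoothed fit.

**Corollary 11** *In case (ii) of Theorem 10, suppose that $\chi$ is not constant. Let $d_i^0$ be the increments of the MR solution. Then, in $L^1$,*

$$\frac{K}{E\sum_i(\mu d_i^0/\sigma)^{2/3}}\ \to\ \Big(\frac34\Big)^{1/3}\frac{\Gamma(1/3)^2}{\Gamma(2/3)^3}=2.626\ldots$$

**Proof.** By Lemma 2, $d_i^0=\Delta_i^+$, computed with zero penalty. Since $\Delta_i\le2\max(U,V)$, inequality (9) at the largest admissible scale gives

$$E(d_i^0)^{2/3}\le C\big(n^{-8/9}+i_*^{-4/3}\big).$$

For $i_*<4$, this follows instead from $d_i^0\le|a_{i+1}-a_i|$.

Repeat Step 1 of the last proof with zero penalty and with the weight $((x+x')^+)^{2/3}$, whose tails are again controlled by (9). This gives $n^{8/9}E(d^0_{\lfloor tn\rfloor})^{2/3}\to\beta(t)^{8/9}J/2$ for almost every $t$. Hence

$$E\sum_i(d_i^0)^{2/3}\sim\tfrac12J\,n^{1/9}\int_0^1\beta^{8/9}dt.$$

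By Theorem 10(ii), the ratio tends to $2C_*/J=2c_0^2/\Gamma(5/3)$, which is the stated number. ∎

**Example 1.** Let $\chi(t)=t$, as in Figure 2 of [1], and let the design be equidistant. The penalties $\mu_i=\bar\mu/(t_{i+1}-t_i)^2$ used in [1] then correspond to $\mu=\bar\mu n^2$. For $\bar\mu\ll n^{-5/3}$, the SMR has asymptotically as many blocks as the MR. For $n^{-5/3}\ll\bar\mu\ll n^{-2/3}$,

$$K/n\sim C_*\,\sigma^{-8/9}\,n^{4/9}\,\bar\mu^{2/3}.$$

The fraction of active constraints tends to zero exactly when $\bar\mu\gg n^{-2/3}$.

## 5 Conclusions

For any data, the blocks of the SMR solution form nested partitions as the penalty grows. In model (2) with a non-constant response, the penalty begins to change their number to first order at $\mu\asymp n^{1/3}$. A positive fraction of the constraints becomes inactive only at $\mu\asymp n^{4/3}$. Between these two scales, the number of blocks follows the two-thirds law (3).

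The proofs use Gaussian errors, an equidistant design and a deterministic penalty. They do not cover the random designs and cross-validated penalties of the experiments in [1]. It is also open whether $K$ satisfies a central limit theorem for positive penalties, like the one in [5]. For partially ordered observations, the splitting in Lemma 2 is not available in general, and a different approach will be needed.

## References

[1] O. Burdakov and O. Sysoev. Regularized monotonic regression. Preprint, Linköping University, 2016.

[2] H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[4] P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, 81:79–109, 1989.

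[5] P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability*, 16, 2011. arXiv:1011.0028.

[6] P. Groeneboom, S. Lalley, and N. Temme. Chernoff's distribution and differential equations of parabolic and Airy type. *Journal of Mathematical Analysis and Applications*, 423:1804–1824, 2015. arXiv:1305.6053.

[7] T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[8] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *The Annals of Statistics*, 28:1083–1104, 2000.

[9] J.K. Pal and M. Woodroofe. Large sample properties of shape restricted regression estimators with smoothness adjustments. *Statistica Sinica*, 17:1601–1616, 2007.

[10] M. Perman and J.A. Wellner. On the distribution of Brownian areas. *The Annals of Applied Probability*, 6:1091–1111, 1996.

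[11] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[12] E. Sparre Andersen. On the fluctuations of sums of random variables II. *Mathematica Scandinavica*, 2:195–223, 1954.

[13] O. Sysoev and O. Burdakov. A smoothed monotonic regression via $l_2$ regularization. Technical Report LiTH-MAT-R–2016/01–SE, Linköping University, 2016.

[14] C. Tantiyaswasdikul and M. Woodroofe. Isotonic smoothing splines under sequential designs. *Journal of Statistical Planning and Inference*, 38:75–87, 1994.

[15] R.J. Tibshirani, H. Hoefling, and R. Tibshirani. Nearly-isotonic regression. *Technometrics*, 53:54–61, 2011.
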